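# A Short Proof of the Inequalities Between Moment Dimensions and Average Pointwise Dimensions

Claude

*Autonomous unpublished manuscript*

Cutler proved that the moment (generalized Rényi) dimensions of a compactly supported distribution in $\mathbb R^N$ are nonincreasing in their order and bound its average Hausdorff and packing dimensions. We give a proof that consists of Jensen's inequality and Fatou's lemma. At radius $r$ we compare the given moments with those of order $\pm1/|\log r|$ instead of order zero. Both bounds then follow from the same norm inequality as the monotonicity, with no covering, no uniform integrability, and no choice of auxiliary sets or thresholds. The proof applies to every Borel probability measure on a separable metric space, with the average dimensions and dimension regularity defined through the pointwise dimensions. The same step recovers the known almost sure form of the bounds and, for dimension regular measures of bounded support in $\mathbb R^N$, the entropy formula for the average information dimension.

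**KEY WORDS:** Rényi dimensions; pointwise dimension; correlation dimension; information dimension; packing dimension.

## 1. INTRODUCTION

The dimension of a distribution on an attractor can be measured locally, by the rate at which the mass of a ball about a typical point shrinks, or globally, by the rate at which a moment of that mass shrinks. Inequalities between the two kinds of dimension go back to Grassberger and Procaccia$^{(8)}$ and Hentschel and Procaccia;$^{(9)}$ see also Beck.$^{(2)}$ The best known says that the correlation dimension cannot exceed the information dimension. Cutler$^{(5)}$ proved a general version for compactly supported measures in $\mathbb R^N$, without assuming that any of the defining limits exist. That result, Theorem 2.2 of ref. 5, is our subject. We do not discuss the estimation procedures proposed in the later sections of that paper.

Cutler's proof passes by Jensen's inequality to the mean logarithm of the mass of a ball, and then exchanges a limit with the mean. On the Hausdorff side Fatou's lemma justifies the exchange. On the packing side it points the wrong way, and an appendix supplies an integrable majorant by means of a covering lemma, a discretization of the radius, and a double summation.

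The closest later work is that of Barbaroux *et al.*,$^{(1)}$ whose Propositions 4.1 and 4.2 give stronger, almost sure bounds for measures on the line. For their content we rely on Proposition 1.1 of Condori and Carvalho,$^{(3)}$ who note that they extend to metric spaces. Related bounds, several with very short proofs, are given by Ngai,$^{(12)}$ Rudnicki,$^{(13)}$ Heurteaux,$^{(10)}$ and Käenmäki *et al.*$^{(11)}$ These have the upper and lower moment dimensions in the opposite positions, so they yield Cutler's bounds when the moment dimensions exist as limits.

Thus the inequalities below are known, and our contribution is the proof. We keep Cutler's two tools, Jensen and Fatou, but never pass to the mean logarithm. We stop at the moments of order $\pm1/|\log r|$. These are means of exponentials of the local exponent, and Fatou's lemma points the right way for both signs. An exponent of reciprocal logarithmic size is an old device, familiar from Rankin's trick in number theory and from the comparison of the $\ell^{\log n}$ and $\ell^\infty$ norms on $\mathbb R^n$. We know of no earlier use of it for these inequalities.

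Section 2 contains the definitions and the complete proof. Section 3, on which that proof does not depend, draws two further consequences from the same step. In Section 4 we compare the argument with the other short routes known to us.

## 2. DEFINITIONS AND PROOF OF THE INEQUALITIES

Let $\mu$ be a Borel probability measure on a separable metric space $\mathscr M$, and let $E$ denote integration with respect to $\mu$. The support of $\mu$ has full measure, so we may assume that it is all of $\mathscr M$. For $0<r<1$ let $B(x,r)$ be the closed ball, and put

$$V_r(x)=\mu(B(x,r))\in(0,1],\qquad \sigma_r(x)=\frac{\log V_r(x)}{\log r}\in[0,\infty) \tag{2.1}$$

The *pointwise dimensions* are

$$\sigma_{\mathrm H}(x)=\liminf_{r\to0}\sigma_r(x),\qquad \sigma_{\mathrm P}(x)=\limsup_{r\to0}\sigma_r(x) \tag{2.2}$$

They are Borel functions, since $V_r(x)$ is upper semicontinuous in $x$ and right continuous in $r$. Their means $\bar\sigma_{\mathrm H}=E(\sigma_{\mathrm H})$ and $\bar\sigma_{\mathrm P}=E(\sigma_{\mathrm P})$ are the *average Hausdorff* and *average packing dimensions*. We call $\mu$ *dimension regular* if $\sigma_{\mathrm H}$ and $\sigma_{\mathrm P}$ have the same distribution under $\mu$.

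**Remark.** Cutler introduces regularity as equality of the two distribution functions $\sup\{\mu(D)\mid\dim D\le\alpha\}$ and $\sup\{\mu(D)\mid\operatorname{Dim}D\le\alpha\}$, where $\dim$ and $\operatorname{Dim}$ are the Hausdorff and packing dimensions of a Borel set $D$. In $\mathbb R^N$ these are the distribution functions of $\sigma_{\mathrm H}$ and $\sigma_{\mathrm P}$, so the two definitions agree. This identification is background in ref. 5 as well (see also ref. 4), and serves only to translate the hypothesis of part (c) below.

It follows from a standard fact (ref. 6, Proposition 2.3). A Borel set $D\subseteq\mathbb R^N$ has $\dim D\le s$ if $\sigma_{\mathrm H}\le s$ on $D$, and has $\dim D\ge s$ if $\sigma_{\mathrm H}\ge s$ on $D$ and $\mu(D)>0$; the same holds for $\operatorname{Dim}$ and $\sigma_{\mathrm P}$. Hence $\{\sigma_{\mathrm H}\le\alpha\}$ is admissible in the first supremum, while every admissible $D$ meets each set $\{\sigma_{\mathrm H}\ge\alpha+1/n\}$ in a null set. The second supremum is treated identically.

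For $q\ne0$ write $\|V_r\|_q=E(V_r^q)^{1/q}$, interpreted as $0$ if $q<0$ and the mean is infinite. We need the classical inequality between power means, and recall why it holds.

**Lemma 2.1.** If $p<q$ are nonzero, then $\|V_r\|_p\le\|V_r\|_q$.

*Proof.* We may assume that $E(V_r^p)$ is finite, and then so is $E(V_r^q)$, because $V_r\le1$. The function $u\mapsto u^{q/p}/q$ is convex on $(0,\infty)$, its second derivative being $(q-p)p^{-2}u^{q/p-2}$. Jensen's inequality for $V_r^p$ gives $\|V_r\|_p^q/q\le\|V_r\|_q^q/q$, and $u\mapsto u^q/q$ is strictly increasing. ∎

The lower and upper *moment dimensions* of order $q\neq0$ are

$$m^-(q)=\liminf_{r\to0}m_r(q),\qquad m^+(q)=\limsup_{r\to0}m_r(q),\qquad\text{where}\quad m_r(q)=\frac{\log\|V_r\|_q}{\log r} \tag{2.3}$$

When they agree, their common value is the Rényi dimension $D(q+1)$; the correlation dimension corresponds to $q=1$. All dimensions take values in $[0,\infty]$, and we set $e^{\infty}=\infty$ and $e^{-\infty}=0$. Cutler's theorem is the case of the following in which $\mathscr M$ is a compact subset of $\mathbb R^N$.

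**Theorem 2.2.** For every Borel probability measure $\mu$ on a separable metric space:

(a) $m^-(q)$ and $m^+(q)$ are nonincreasing on $\mathbb R\setminus\{0\}$.

(b) If $p<0<q$, then $m^-(p)\ge\bar\sigma_{\mathrm H}$ and $\bar\sigma_{\mathrm P}\ge m^+(q)$.

(c) If $p<0<q$ and $\mu$ is dimension regular, then $m^-(p)\ge\bar\sigma_{\mathrm H}=\bar\sigma_{\mathrm P}\ge m^+(q)$.

*Proof.* Since $\log r<0$, Lemma 2.1 gives (a). For (b), put $\varepsilon=1/|\log r|$, so that $r^\varepsilon=e^{-1}$. When $r$ is small we have $p\le-\varepsilon$ and $\varepsilon\le q$, and the same lemma gives

$$\begin{aligned}
e^{m_r(p)}&=\|V_r\|_p^{-\varepsilon}\ \ge\ E(V_r^{-\varepsilon})=E(e^{\sigma_r})\\
e^{-m_r(q)}&=\|V_r\|_q^{\varepsilon}\ \ge\ E(V_r^{\varepsilon})=E(e^{-\sigma_r})
\end{aligned} \tag{2.4}$$

Take lower limits as $r\to0$. By Fatou's lemma and then Jensen's inequality,

$$e^{m^-(p)}\ge E(e^{\sigma_{\mathrm H}})\ge e^{\bar\sigma_{\mathrm H}},\qquad e^{-m^+(q)}\ge E(e^{-\sigma_{\mathrm P}})\ge e^{-\bar\sigma_{\mathrm P}} \tag{2.5}$$

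This is (b). Part (c) follows because equal distributions have equal means. ∎

**Remark.** No finiteness assumption is needed in (2.5). The integrands are nonnegative, and Fatou's lemma for a continuous parameter follows from the usual one along a sequence of radii realizing the lower limit of the means. If $\bar\sigma_{\mathrm H}=\infty$, the first Jensen step holds because $e^u\ge u$. If $\bar\sigma_{\mathrm P}=\infty$, the second holds because its right side is $0$.

## 3. TWO FURTHER CONSEQUENCES OF THE SAME STEP

Multiplying $\varepsilon$ by a constant gives the almost sure form of (b), which is part of the result of Barbaroux *et al.*$^{(1,3)}$ mentioned in Section 1.

**Theorem 3.1.** Let $\mu$ be a Borel probability measure on a separable metric space, and let $p<0<q$. Then $m^-(p)\ge\sigma_{\mathrm H}(x)$ and $\sigma_{\mathrm P}(x)\ge m^+(q)$ for $\mu$-almost all $x$.

*Proof.* Fix $t>0$ and use $\varepsilon=t/|\log r|$ in the preceding proof. Every exponent of $e$ in (2.4) is multiplied by $t$, so Fatou's lemma gives

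$$e^{m^-(p)}\ge\|e^{\sigma_{\mathrm H}}\|_t,\qquad e^{-m^+(q)}\ge\|e^{-\sigma_{\mathrm P}}\|_t$$

As $t\to\infty$, the $L^t$ norms tend to the essential suprema. ∎

Cutler's proof has a by-product that is not in the statement of the theorem: for a dimension regular measure of compact support in $\mathbb R^N$, the average information dimension $\bar\sigma=\bar\sigma_{\mathrm H}=\bar\sigma_{\mathrm P}$ is the limit of the normalized entropies $E(\sigma_r)$. This also follows quickly from (2.4).

**Theorem 3.2.** If $\mu$ is a Borel probability measure of bounded support in $\mathbb R^N$, then

$$\bar\sigma_{\mathrm H}\le\liminf_{r\to0}E(\sigma_r)\le\limsup_{r\to0}E(\sigma_r)\le\bar\sigma_{\mathrm P} \tag{3.1}$$

In particular, $E(\sigma_r)\to\bar\sigma$ if $\mu$ is also dimension regular.

*Proof.* The first inequality is Fatou's lemma. For the last, use a grid to partition the support into at most $Kr^{-N}$ Borel sets of diameter at most $r$, where $K\ge1$ does not depend on $r$. On each such set $C$ we have $V_r\ge\mu(C)$, so $C$ contributes at most $1$ to $E(V_r^{-1})$. For $r\le1/e$, the first line of (2.4) with $p=-1$ therefore gives

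$$E(e^{\sigma_r})\le E(V_r^{-1})^{\varepsilon}\le(Kr^{-N})^{\varepsilon}\le Ke^N$$

For every $L>0$ we have $\sigma_r\le\min(\sigma_r,L)+e^{\sigma_r-L}$. Applying Fatou's lemma to $L-\min(\sigma_r,L)$, we get $\limsup_{r\to0}E(\sigma_r)\le\bar\sigma_{\mathrm P}+Ke^{N-L}$. Now let $L\to\infty$. ∎

The last inequality in (3.1) is the step for which the original proof needs its appendix. Unlike Theorem 2.2, it depends on the geometry of the space, as the following example shows.

**Example 3.1. Orthogonal Clusters of Atoms.** Take an orthonormal family $u_{j,i}$ in Hilbert space, with $j\ge1$ and $1\le i\le2^{4^j}$. The points $2^{-j}u_{j,i}$, together with the origin, form a compact set $\mathscr M$. Give $2^{-j}u_{j,i}$ the mass $2^{-j-4^j}$, so that the $j$th cluster has mass $2^{-j}$. Almost every point is an atom, and hence $\bar\sigma_{\mathrm H}=\bar\sigma_{\mathrm P}=0$. At radius $r_j=2^{-j-1}$, each point of the $j$th cluster is alone in its ball, so

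$$E(\sigma_{r_j})\ge2^{-j}\,\frac{j+4^j}{j+1}\longrightarrow\infty$$

Thus Theorem 2.2 holds for this measure although (3.1) fails.

## 4. CONCLUDING REMARKS

Relative to ref. 5, the proof in Section 2 removes the whole of Appendix A and puts no lemma in its place. Example 3.1 shows why this required leaving the route through $E(\sigma_r)$.

The shortest alternatives known to us are two standard threshold arguments, both of which prove Theorem 3.1 first and then integrate. In one, for $q>0$, a number $a>\operatorname{ess\,inf}\sigma_{\mathrm P}$ is fixed, and a set $A$ of positive measure and a radius $r_0$ are extracted such that $V_r\ge r^a$ on $A$ for all $r<r_0$. The moment is restricted to $A$, and limits are taken first in $r$ and then in $a$. A second set is needed for $p<0$. In the other, Fatou's lemma is applied to $(r^{-a}V_r)^q$, almost sure finiteness of the lower limit is converted into a bound on the pointwise dimension, and $a$ is sent to its critical value along a sequence. That use of Fatou's lemma is familiar from estimates of packing dimension (compare Falconer and Howroyd$^{(7)}$).

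These arguments are also elementary, and the saving over them is smaller than the saving over the original proof. It lies in having no threshold, no auxiliary or exceptional set, and only the one limit $r\to0$ that occurs in the definitions. The norm inequality, which is needed for (a) in any case, gives (2.4) at every small radius, and (b) is read off from its lower limit.
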